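# Lagrange multipliers at the onset of a pointwise state constraint for the heat equation: a semicircle law and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a pointwise state constraint becomes active in the linear-quadratic distributed control of the heat equation without control constraints. Suppose that the unconstrained optimal state touches the bound at a single, interior, nondegenerate point of space-time, and raise the bound by $\varepsilon$. As $\varepsilon\searrow0$, the rescaled Lagrange multiplier converges to an explicit probability measure. In space dimension $d\le4$, this measure lives on a line segment and has a density proportional to $(1-s^2)^{d/4}$. For $d=2$, this is the semicircle law. For $d\ge5$, the limit is a linear image of the uniform measure on the $d$-sphere. We compute the leading terms of the multiplier's mass and of the optimal value, constants included. For $d\le3$, the rescaled contact set converges as well. As an application, we show that for $d=2$ and $0<\sigma<1$ the $L^2(0,T;H^{1+\sigma}(\Omega))$-norms of the optimal controls grow faster than any power of $1/\varepsilon$, even for smooth data and a constant bound.

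**Mathematics Subject Classification.** 31B15, 35K10, 49K20, 49K40, 65N15.

*Keywords and phrases:* Optimal control, heat equation, state constraints, touch point, Lagrange multiplier, equilibrium measure.

## 1. Introduction

This paper concerns the behaviour, for small $\varepsilon>0$, of the optimal control problems

$$
\left.\begin{aligned}
\text{Minimize }\ &J(y,u):=\tfrac12\|y-y_D\|_{L^2(Q)}^2+\tfrac\nu2\|u\|_{L^2(Q)}^2\\
\text{w.r.t. }\ &u\in L^2(Q),\quad y\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)),\\
\text{s.t. }\ &\partial_ty-\Delta y=u\ \text{ a.e. in }Q,\qquad y(0)=y_{\rm in},\\
\text{and }\ &y\ge\psi+\varepsilon\ \text{ a.e. in }Q.
\end{aligned}\right\}\tag{P$_\varepsilon$}
$$

Here $\Omega\subset\mathbb R^d$, $d\ge1$, and $Q=(0,T)\times\Omega$. We assume that the optimal state of the problem without state constraint lies above $\psi$ and touches it at exactly one point $z_0\in Q$, where the gap has a positive definite space-time Hessian (Assumption 2.1). The multiplier then vanishes for $\varepsilon=0$ and is nonzero for $\varepsilon>0$. We ask what it looks like just after it appears.

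We show that, after normalization and magnification around $z_0$, the multiplier converges weakly to an explicit measure (Theorem 3.4). For $d\le4$, the limit is carried by a segment and has the profile $(1-s^2)^{d/4}$ in time. For $d\ge5$, it is a linear image of the uniform measure on $\mathbb S^d$. The increase of the optimal value is asymptotic to an explicit multiple of

$$
\varepsilon^2,\qquad \frac{\varepsilon^2}{|\ln\varepsilon|},\qquad \varepsilon^{9/4},\qquad \frac{\varepsilon^{5/2}}{|\ln\varepsilon|},\qquad \varepsilon^{(d+1)/2}
$$

for $d=1,2,3,4$ and $d\ge5$, respectively. For $d=2$, the multiple is $8\pi\nu$, whatever the remaining data are. For $d\le3$, the temporal density of the multiplier converges in $L^2$ and the contact set converges in the Hausdorff distance, both after rescaling (Theorem 3.5).

The question is prompted by the regularity theory of Christof and Vexler [6]. Classically, the multiplier of a parabolic state constraint is only known to be a measure [3]. For subharmonic bounds, it is proved in [6] that the adjoint state belongs to $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$ in all dimensions and is bounded for $d\le3$; see [4] for the elliptic case. Such an adjoint state cannot be generated by a Dirac measure. The constraint in (P$_\varepsilon$) thus becomes active at a single point, but its multiplier is forbidden to sit there. Our results describe how it spreads. They also show that, for $d=2$, the $L^2(0,T;H^1_0(\Omega))$-regularity of [6] cannot be upgraded to a locally uniform estimate in a Sobolev space of higher spatial order (Theorem 4.2).

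The closest earlier work that we know is that of Bonnans and Hermant [1] on ordinary differential equations with a first-order state constraint. They prove that a nonessential touch point persists, disappears or opens into a single boundary arc under perturbation. This corresponds formally to $d=0$. For partial differential equations, stability estimates for state-constrained problems can be found in [11, 14]. Estimates of that kind bound the change of the solution from above and do not identify the multiplier. We are not aware of an earlier limit law, or of exact asymptotics, at a touch point of a parabolic state constraint.

Several of our tools are borrowed. The reduction to a fourth-order variational inequality is standard for elliptic problems [2], and the difference quotients in Lemma 2.5 follow Frehse [9]. We identify the limit by an energy comparison from weighted potential theory [16]. The profiles $(1-s^2)^{d/4}$ are known equilibrium measures on the line, and we verify this with Getoor's formula [10]. For the kernel $|x|^{4-d}$ in a radial quadratic field, condensation on a sphere is due to Chafaï, Saff and Womersley [5]; see [8] for ellipsoids at other Riesz exponents. Lemma A.2 is a variant of the classical formulas for potentials of ellipsoids [7]. What is new is that these equilibrium problems govern (P$_\varepsilon$), together with the resulting scales, constants and consequences for regularity.

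Section 2 localizes the multiplier. Section 3 proves the limit law, and Section 4 applies it to regularity and finite element approximation. The appendix contains two computations with kernels.

### 1.1. Remarks on the notation

Points of $\mathbb R^{1+d}$ are written $z=(t,x)$, or $\zeta=(s,\eta)$ after rescaling. The dual variable is $k=(\omega,\xi)$, and $\hat\mu(k)=\int e^{-ik\cdot z}d\mu(z)$. The symbols $\nabla$ and $\Delta$ act in space. We set
$$
P:=\partial_t-\Delta,\qquad L:=-\partial_t^2+\Delta^2,\qquad q(k):=\omega^2+|\xi|^4+1/\nu,\qquad [z]:=(|t|+|x|^2)^{1/2},
$$
and let $\Psi$ be the inverse Fourier transform of $1/q$. By $\phi_\delta$, we denote an even standard mollifier on $\mathbb R^{1+d}$. The constants $c,C>0$ do not depend on $\varepsilon$, and $\sim$ means that the quotient tends to one as $\varepsilon\searrow0$.

## 2. Problem statement and preliminary results

**Assumption 2.1** (Standing assumptions).

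- $\Omega\subset\mathbb R^d$ is a bounded domain that is convex or of class $C^{1,1}$, and $T,\nu>0$.
- $y_D\in L^2(Q)$, $y_{\rm in}\in H_0^1(\Omega)$ and $\psi\in H^2(\Omega)$.
- Let $(\bar y_0,\bar u_0)$ solve the problem without state constraint, and put $\gamma:=\bar y_0-\psi$. There is a point $z_0\in Q$ near which $\gamma$ is of class $C^2$, at which $\gamma$ and its first derivatives vanish, and at which the space-time Hessian of $\gamma$ is positive definite.
- Outside every neighbourhood of $z_0$, the essential infimum of $\gamma$ is positive.

We translate the coordinates so that $z_0=0$. Then $\gamma\ge c|z|^2$ a.e. in $Q$. By completing the square, the quadratic Taylor polynomial of $\gamma$ at $0$ takes the form
$$
V(s,\eta)=\tfrac a2s^2+\tfrac12B(\eta-bs)\cdot(\eta-bs),\tag{2.1}
$$
with $a>0$, $b\in\mathbb R^d$ and the positive definite matrix $B=\nabla^2\gamma(0)$.

**Example 2.2** (Smooth data and a constant bound). Let $y^*\in C_c^\infty(Q)$ attain its minimum $-1$ at a single, nondegenerate point. Put $y_D:=y^*+\nu Ly^*$, $y_{\rm in}:=0$ and $\psi:=-1$. Then $\bar y_0=y^*$, and Assumption 2.1 holds. For $0\le\varepsilon<1$, the problems (P$_\varepsilon$) are covered by [6].

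**Remark 2.3** (Contact at the final time). We do not need the condition $\Delta\psi\ge0$ of [6], but it explains why we consider interior points. Suppose that it holds, and that $\gamma\ge0$ and $\psi$ are $C^2$ near a zero $(T,x)$ of $\gamma$ with $x\in\Omega$. At this point, $\partial_t\gamma\le0$, $\nabla^2\gamma\ge0$ and $0=\bar u_0=\partial_t\gamma-\Delta\gamma-\Delta\psi$. Hence $\nabla^2\gamma=0$ there, so a contact at the final time is always degenerate.

Let $\mathcal H$ be the space of all $w\in L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))$ with $w(0)=0$, equipped with
$$
(w,\varphi)_{\mathcal H}:=\nu(Pw,P\varphi)_{L^2(Q)}+(w,\varphi)_{L^2(Q)}.
$$
The induced norm is equivalent to the natural one by parabolic regularity, see [6, Prop. 2.3]. The optimality of $(\bar y_0,\bar u_0)$ gives
$$
J(\bar y_0+w,\bar u_0+Pw)=J(\bar y_0,\bar u_0)+\tfrac12\|w\|_{\mathcal H}^2.\tag{2.2}
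$$
Thus (P$_\varepsilon$) asks for the element of least norm in $\{w\in\mathcal H: w\ge\varepsilon-\gamma\}$. For its solution $(\bar y_\varepsilon,\bar u_\varepsilon)$, we write
$$
w:=\bar y_\varepsilon-\bar y_0,\qquad S:=w+\gamma-\varepsilon,\qquad \langle\mu,\varphi\rangle:=(w,\varphi)_{\mathcal H},
$$
suppressing the index $\varepsilon$. The functional $\mu$ is the Lagrange multiplier: the adjoint state $\bar p=-\nu\bar u_\varepsilon$ satisfies $-\partial_t\bar p-\Delta\bar p=\bar y_\varepsilon-y_D-\mu$.

Put $O_j:=\{|z|<j\varrho\}$, where $\varrho$ is so small that $\overline{O_5}\subset Q$ and $\gamma\in C^2(\overline{O_5})$. Fix $\chi\in C_c^\infty(O_4)$ with $\chi=1$ on $O_3$.

**Proposition 2.4** (Localization). *For small $\varepsilon>0$, problem* (P$_\varepsilon$) *has a unique solution, and the following holds.*

(i) *$\mu$ is a nonnegative measure supported in a ball $\{|z|\le C_0\sqrt\varepsilon\}$, and $S\ge\varepsilon$ a.e. outside this ball. Moreover, $\langle\mu,\theta S\rangle=0$ for all $\theta\in C_c^\infty(Q)$.*

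(ii) *The mass $M:=\mu(Q)$ satisfies $0<M\le C\varepsilon$, and*
$$
\|w\|_{\mathcal H}^2=\int(\varepsilon-\gamma)\,d\mu\le\varepsilon M.\tag{2.3}
$$

(iii) *We have $\chi w=\nu^{-1}\Psi*\mu+h$ on $\mathbb R^{1+d}$, where, for every $n$,*
$$
\|h\|_{H^n(\mathbb R^{1+d})}+\|P((1-\chi)w)\|_{L^2(0,T;H^2(\Omega))}\le C_n\sqrt{\varepsilon M}.\tag{2.4}
$$

*Proof.* We first impose $w\ge\varepsilon-\gamma$ in $O_1$ only, and define $w,S,\mu$ by this relaxed problem. Since $\varepsilon\chi$ is feasible, $\|w\|_{\mathcal H}\le C\varepsilon$. By minimality, $\langle\mu,\varphi\rangle\ge0$ whenever $\varphi\ge0$ a.e. in $O_1$. Hence $\mu$ is a nonnegative measure on $\overline{O_1}$, with
$$
\langle\mu,\varphi\rangle=\lim_{\delta\to0}\int(\chi\varphi)*\phi_\delta\,d\mu\qquad\forall\varphi\in\mathcal H,\tag{2.5}
$$
and $M=(w,\chi)_{\mathcal H}\le C\varepsilon$. For $|\theta|\le1$, the functions $w\pm\theta S$ are feasible, so $\langle\mu,\theta S\rangle=0$. The choice $\theta=\chi$ gives (2.3). Since $w\ne0$, we have $M>0$.

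In the sense of distributions, $(\nu L+1)w=\mu$. The operator $\nu L+1$ is semi-elliptic, and therefore hypoelliptic [15, Sect. 11.1]. By the closed graph theorem, each derivative of $w$ is bounded by $C\|w\|_{L^2(Q)}$ on compact subsets of $Q\setminus\overline{O_1}$. Consequently,
$$
(\nu L+1)(\chi w)=\mu+f,\qquad f\in C_c^\infty(O_4),\qquad\|f\|_{C^n}\le C_n\sqrt{\varepsilon M}.
$$
The Fourier transform gives the decomposition in (iii), with $h:=\nu^{-1}\Psi*f$.

The function $\tilde w:=(1-\chi)w$ satisfies $(\tilde w,\varphi)_{\mathcal H}=-(f,\varphi)_{L^2(Q)}$ for all $\varphi\in\mathcal H$. This says that $\nu P\tilde w$ solves the backward heat equation with right-hand side $-\tilde w-f$ and zero terminal and boundary values. Parabolic regularity completes (2.4). The forward and backward solution operators are dominated by the Gauss kernel, so they map $L^{p_1}(Q)$ to $L^{p_2}(Q)$ if $0\le1/p_1-1/p_2<2/(d+2)$. Finitely many applications yield $\|\tilde w\|_{L^\infty(Q)}\le C\varepsilon$.

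It follows that $|w|\le C\varepsilon$ outside $O_2$. Since $\Psi\ge-C$ by Lemma A.1, we also have $w\ge-CM+h\ge-C\varepsilon$ in $O_2$. Thus $S\ge c|z|^2-C\varepsilon$ a.e. in $Q$, and $S\ge\varepsilon$ for $|z|>C_0\sqrt\varepsilon$. For small $\varepsilon$, the solution of the relaxed problem is therefore feasible for (P$_\varepsilon$), and so it is the solution of (P$_\varepsilon$). Test functions supported in $\{|z|>C_0\sqrt\varepsilon\}$ are admissible variations of both signs, so $\mu$ vanishes there. ∎

We now treat $h$ as a perturbation of the gap. Define
$$
\gamma_\varepsilon:=\gamma+h-\varepsilon,\qquad \mathcal E(\mu_1,\mu_2):=\frac1{\nu(2\pi)^{d+1}}\int\frac{\hat\mu_1\overline{\hat\mu_2}}{q}\,dk,\qquad E:=\frac{|\hat\mu|^2}{q},
$$
so that $S=\nu^{-1}\Psi*\mu+\gamma_\varepsilon$ in $O_3$.

**Lemma 2.5** (Energy relations). *For all $0\le\varphi\in C_c^\infty(O_1)$,*
$$
\mathcal E(\mu,\varphi)+\int\gamma_\varepsilon\varphi\,dz\ge0,\qquad \mathcal E(\mu,\mu)+\int\gamma_\varepsilon\,d\mu=0.\tag{2.6}
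$$
*Moreover,*
$$
\int E\,dk\le C\varepsilon M,\qquad\int|k|^2E\,dk\le CM.\tag{2.7}
$$

*Proof.* The first bound in (2.7) follows from $\hat\mu/q=\nu(\widehat{\chi w}-\hat h)$, (2.3) and (2.4). The inequality in (2.6) is $\int S\varphi\,dz\ge0$. For $|z'|<\varrho$, (2.5) and dominated convergence give
$$
0\le\langle\mu,\chi S(\cdot+z')\rangle=\frac1{\nu(2\pi)^{d+1}}\int\cos(k\cdot z')E\,dk+\int\gamma_\varepsilon(z+z')\,d\mu(z),
$$
with equality for $z'=0$. This proves the identity in (2.6). Add the relations for $\pm z'$ and subtract twice the one for $0$. Since $\gamma_\varepsilon$ is bounded in $C^2(O_3)$, we obtain $\int(1-\cos(k\cdot z'))E\,dk\le C|z'|^2M$. Fatou's lemma, applied along each coordinate direction, gives the second bound in (2.7). ∎

## 3. The limit law of the multiplier

**Definition 3.1** (Limit measure and scale). Put
$$
\beta:=\max\{d/4,\ d/2-1\},\qquad Z:=\int_{-1}^1(1-s^2)^\beta ds,\qquad\rho(s):=Z^{-1}(1-s^2)_+^\beta.
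$$

(i) For $d\le4$, let $\lambda_0$ be the image of $\rho(s)\,ds$ under $s\mapsto(s,bs)$, and set
$$
K:=\frac{aZ}{\kappa_d\,\Gamma(1+d/2)},\qquad\kappa_1=\frac1{2\sqrt2},\quad\kappa_2=\frac18,\quad\kappa_3=\frac1{4\sqrt2\,\pi},\quad\kappa_4=\frac1{16\pi^2}.
$$

(ii) For $d\ge5$, fix an orthonormal eigenbasis of $B$. Among the positive semidefinite matrices that are diagonal in this basis, let $\Sigma$ minimize
$$
\operatorname{tr}(B\Sigma)+2a\ln I(\Sigma),\qquad I(\Sigma):=\int_0^\infty\frac{\tau\,d\tau}{\sqrt{\det(\Sigma+\tau)}}.\tag{3.1}
$$
Let $\lambda_0$ be the image of the uniform probability measure on $\mathbb S^d\subset\mathbb R\times\mathbb R^d$ under $(s,\eta)\mapsto(s,bs+\Sigma^{1/2}\eta)$, and set $K:=4a|\mathbb S^d|/I(\Sigma)$.

(iii) Let $n(r):=r^{2-d/2}$ for $d\le3$, $n(r):=1/|\ln r|$ for $d=4$, and $n(r):=1$ for $d\ge5$. Define $r=r_\varepsilon\in(0,1)$ by
$$
M=\nu Kr^{d-1}n(r),\tag{3.2}
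$$
and let $\lambda_\varepsilon$ be the image of $\mu/M$ under $z\mapsto z/r$.

The existence of $\Sigma$ is shown in Lemma 3.3. In every dimension, $\lambda_0$ is even and has the time marginal $\rho$. Since $M\le C\varepsilon$, we have $r\to0$.

After rescaling, the energy $\mathcal E$ is described by the measures
$$
d\Lambda_r:=\frac{Kn(r)}{(2\pi)^{d+1}}\,\frac{dk}{r^2\omega^2+|\xi|^4+r^4/\nu}.
$$
We define
$$
d\Lambda_0:=\frac{K\kappa_d}{2\pi}|\omega|^{d/2-2}d\omega\otimes\delta_0(d\xi)\quad(d\le4),\qquad d\Lambda_0:=\frac K{(2\pi)^{d+1}}\frac{dk}{|\xi|^4}\quad(d\ge5).
$$
The next lemma is the source of the critical dimension.

**Lemma 3.2** (Limit of the energies). *Let $F$ be continuous with $|F(k)|\le C(1+|k|)^{-d-2}$. If $d\le2$, assume also that $|F(k)|\le C|k|$. Then $\int F\,d\Lambda_r\to\int F\,d\Lambda_0$ as $r\to0$.*

*Proof.* For $d\ge5$, this is dominated convergence. For $d\le3$, a substitution gives, with $q_0:=\omega^2+|\xi|^4$,
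$$
\int F\,d\Lambda_r=\frac K{(2\pi)^{d+1}}\int\frac{F(\omega,\sqrt r\,\xi)}{q_0+r^2/\nu}\,dk.\tag{3.3}
$$
On $\{q_0\ge1\}$, the integrand is bounded by $C(1+|\omega|)^{-3}(1+|\xi|^4)^{-1}$. On $\{q_0\le1\}$, it is bounded by $Cq_0^{-1}$ if $d=3$. It is bounded there by $Cq_0^{-1/2}$ if $d\le2$, because $|\omega|+\sqrt r|\xi|\le C(q_0+r^2/\nu)^{1/2}$. These majorants are integrable. The claim follows from $(2\pi)^{-d}\int q_0^{-1}d\xi=\kappa_d|\omega|^{d/2-2}$.

For $d=4$ and fixed $\delta>0$, the region $|\xi|\ge\delta$ contributes $O(1/|\ln r|)$. Further,
$$
\frac1{|\ln r|}\int_{|\xi|<\delta}\frac{d\xi}{r^2\omega^2+|\xi|^4+r^4/\nu}=\frac{\pi^2}{2|\ln r|}\ln\Big(1+\frac{\delta^4}{r^2\omega^2+r^4/\nu}\Big).
$$
For $\delta\le1$ and $r\le1/2$, this is uniformly bounded, and it tends to $\pi^2$ for $\omega\ne0$. Let $r\to0$ and then $\delta\to0$. ∎

**Lemma 3.3** (The limit problem). *There is a continuous function $U$ on $\mathbb R^{1+d}$ of at most linear growth with the following properties.*

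(i) *For every $\delta>0$,*
$$
(U*\phi_\delta)(\zeta)-(U*\phi_\delta)(0)=\int(e^{ik\cdot\zeta}-1)\hat\lambda_0\hat\phi_\delta\,d\Lambda_0.
$$
*For $d\ge3$, also $(U*\phi_\delta)(0)=\int\hat\lambda_0\hat\phi_\delta\,d\Lambda_0$. We have $U(0)=a$ for $d=3$ and $U(0)=a/2$ for $d\ge4$.*

(ii) *The function $W:=U-U(0)+V$ is nonnegative and vanishes on $\operatorname{supp}\lambda_0$. For $d\le4$, it has no other zeros.*

*Proof.* Let $d\le3$. Put $U(s,\eta):=K(N_d*\rho)(s)$, where
$$
N_1=-\frac{|s|^{1/2}}{2\sqrt\pi},\qquad N_2=-\frac{\ln|s|}{8\pi},\qquad N_3=\frac{|s|^{-1/2}}{(4\pi)^{3/2}}.
$$
The Fourier transform of $N_d$ is $\kappa_d|\omega|^{d/2-2}$. For $d\le2$, it is understood as a finite part, up to a multiple of $\delta_0$. This gives the integral formulas in (i). For $d=3$, a beta integral gives
$$
U(0)=KZ^{-1}(4\pi)^{-3/2}\,\Gamma(\tfrac14)\Gamma(\tfrac74)=a.
$$
Getoor's formula [10] states that $(-\partial_s^2)^\beta(1-s^2)_+^\beta=\Gamma(1+2\beta)$ on $(-1,1)$ for $0<\beta<1$. Hence $\partial_s^2U=-K\kappa_d(-\partial_s^2)^{d/4}\rho=-a$ on $(-1,1)$. For $|s|>1$, we have $\partial_s^2U>0$, since $N_d''>0$ away from zero. Moreover, $U$ is even, and $\partial_sU=KN_d*\rho'$ is continuous by Hölder's inequality. So $U-U(0)+as^2/2$ vanishes on $[-1,1]$ and is positive elsewhere. With (2.1), this proves (ii).

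For $d=4$, the function $U:=K\kappa_4\rho(s)=\frac a2(1-s^2)_+$ has all the stated properties.

Let $d\ge5$. The functional in (3.1) is lower semicontinuous and not identically infinite. It is coercive because $I(\Sigma)\ge c(\operatorname{tr}\Sigma)^{2-d/2}$. So a minimizer exists. Write $\Sigma_i,B_i$ for the diagonal entries, $D(\tau):=\sqrt{\det(\Sigma+\tau)}$ and $I:=I(\Sigma)$. One-sided differentiation, justified by monotone convergence, gives
$$
\frac aI\int_0^\infty\frac{\tau\,d\tau}{D(\tau)(\Sigma_i+\tau)}\le B_i,\quad\text{with equality if }\Sigma_i>0.\tag{3.4}
$$
With $x:=\eta-bs$, define
$$
U(s,\eta):=\frac a{2I}\int_0^\infty\frac\tau{D(\tau)}\big(1-s^2-(\Sigma+\tau)^{-1}x\cdot x\big)_+d\tau.
$$
This function is bounded and continuous, and $U(0)=a/2$. Apply Lemma A.2 to $(1-s^2)\Sigma$ for each $|s|<1$, and use $|\mathbb S^d|=Z|\mathbb S^{d-1}|$. This gives $\hat U=K\hat\lambda_0/|\xi|^4$, and hence (i).

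Omitting the positive part and using (3.4), we get $U\ge a/2-V$. On $\operatorname{supp}\lambda_0$, we have $x=\Sigma^{1/2}\eta'$ with $|\eta'|^2=1-s^2$. There, the bracket is nonnegative, and $x_i=0$ whenever $\Sigma_i=0$. So equality holds. ∎

For $d=1$, the space $\mathcal H$ embeds into a space of Hölder continuous functions. In this case, we put $g:=\sup\{\varphi(z_0)^2:\|\varphi\|_{\mathcal H}\le1\}\in(0,\infty)$.

**Theorem 3.4** (Limit law). *Under Assumption 2.1, $\lambda_\varepsilon\to\lambda_0$ weakly as $\varepsilon\searrow0$, and*
$$
J(\bar y_\varepsilon,\bar u_\varepsilon)-J(\bar y_0,\bar u_0)\sim\theta_d\,\varepsilon M,
$$
*where $r$, $M$ and $\theta_d$ are as follows.*

| $d$ | $r\sim$ | $M\sim$ | $\theta_d$ |
|---|---|---|---|
| $1$ | $(\varepsilon/(g\nu K))^{2/3}$ | $\varepsilon/g$ | $1/2$ |
| $2$ | $(4\varepsilon/(a\lvert\ln\varepsilon\rvert))^{1/2}$ | $16\pi\nu\varepsilon/\lvert\ln\varepsilon\rvert$ | $1/2$ |
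| $3$ | $(\varepsilon/a)^{1/2}$ | $\nu K(\varepsilon/a)^{5/4}$ | $4/9$ |
| $4$ | $(2\varepsilon/a)^{1/2}$ | $2\nu K(2\varepsilon/a)^{3/2}/\lvert\ln\varepsilon\rvert$ | $2/5$ |
| $\ge5$ | $(2\varepsilon/a)^{1/2}$ | $\nu K(2\varepsilon/a)^{(d-1)/2}$ | $2/(d+1)$ |

*For $d\ge2$, moreover, $\nu\|\bar u_\varepsilon-\bar u_0\|_{L^2(Q)}^2\sim2\theta_d\,\varepsilon M$.*

*Proof.* *Step 1: The remainder is negligible.* Let $d=1$. By Proposition 2.4(i), $\mu/M\to\delta_0$ in $\mathcal H^*$. Thus $w/M$ converges in $\mathcal H$ to the Riesz representative of $\delta_0$, whose squared norm and value at $0$ both equal $g$. From $w(0)\ge\varepsilon$ and $\|w\|^2_{\mathcal H}\le\varepsilon M$, we get $M\sim\varepsilon/g$. Hence $\sqrt{\varepsilon M}=O(r^{3/2})$. For $d\ge2$, (3.2) gives $M\le Cr^2$. In all cases, (2.4) implies $\|h\|_{C^1}=o(r)$.

Put
$$
V_\varepsilon(\zeta):=\frac{(\gamma+h)(r\zeta)-h(0)}{r^2},\qquad F_\varepsilon:=\frac{\varepsilon-h(0)}{r^2},\qquad\mathcal B_\varepsilon:=\Big\{|\zeta|\le\frac{C_0\sqrt\varepsilon+\sqrt r}r\Big\}.
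$$
The balls $\mathcal B_\varepsilon$ contain $\operatorname{supp}\lambda_\varepsilon$ and exhaust $\mathbb R^{1+d}$, while $r\mathcal B_\varepsilon$ shrinks to a point. Therefore
$$
|V_\varepsilon-V|\le o(1)(1+|\zeta|^2)\quad\text{uniformly on }\mathcal B_\varepsilon.\tag{3.5}
$$
Write $\mathcal E_r(\lambda,\lambda'):=\int\hat\lambda\,\overline{\hat\lambda'}\,d\Lambda_r$. In view of (3.2), the relations (2.6) become
$$
\mathcal E_r(\lambda_\varepsilon,\lambda)+\int V_\varepsilon\,d\lambda\ge F_\varepsilon=\mathcal E_r(\lambda_\varepsilon,\lambda_\varepsilon)+\int V_\varepsilon\,d\lambda_\varepsilon\tag{3.6}
$$
for all smooth probability densities $\lambda$ supported in $\mathcal B_\varepsilon$.

*Step 2: A comparison measure.* Put
$$
\lambda^\delta:=\lambda_0*\phi_\delta,\qquad U_r^\delta(\zeta):=\int e^{ik\cdot\zeta}\,\widehat{\lambda^\delta}\,d\Lambda_r,\qquad\|F\|_*:=\sup_\zeta\frac{|F(\zeta)|}{1+|\zeta|^2}.
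$$
Fix $\delta$. By Lemmas 3.2 and 3.3, the functions $U_r^\delta-U_r^\delta(0)$ are equi-Lipschitz and converge pointwise to $U*\phi_\delta-(U*\phi_\delta)(0)$ as $r\to0$. So they converge in $\|\cdot\|_*$. For $d\ge3$, also $U_r^\delta(0)\to(U*\phi_\delta)(0)$.

For $d=2$, the function $\widehat{\lambda^\delta}(\omega,\sqrt r\xi)-e^{-\omega^2}$ obeys the bounds used after (3.3). Since $K=4\pi a$, we find
$$
U_r^\delta(0)=\frac{K\kappa_2}{2\pi}\int\frac{e^{-\omega^2}\,d\omega}{\sqrt{\omega^2+r^2/\nu}}+O(1)=\frac a2|\ln r|+O(1).
$$

Now let $\delta=\delta(r)\to0$ sufficiently slowly, and write $\lambda^r:=\lambda^{\delta(r)}$, $U_r:=U_r^{\delta(r)}$ and $\ell_r:=U_r(0)$. Since $\|U*\phi_\delta-U\|_*\to0$, we can achieve
$$
\|U_r-\ell_r-(U-U(0))\|_*\to0,\qquad\ell_r\sim\tfrac a2|\ln r|\ \ (d=2),\qquad\ell_r\to U(0)\ \ (d\ge3).\tag{3.7}
$$

*Step 3: Convergence.* Let $D_\varepsilon:=\mathcal E_r(\lambda_\varepsilon-\lambda^r,\lambda_\varepsilon-\lambda^r)\ge0$. We have $\mathcal E_r(\lambda,\lambda^r)=\int U_r\,d\lambda$, so (3.6) with $\lambda=\lambda^r$ gives
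$$
D_\varepsilon\le\int(U_r+V_\varepsilon)\,d(\lambda^r-\lambda_\varepsilon).
$$
Insert (3.5) and (3.7). The constant $\ell_r$ cancels, and $\int W\,d\lambda^r\to\int W\,d\lambda_0=0$. Hence
$$
D_\varepsilon+\int W\,d\lambda_\varepsilon\le o(1)\Big(1+\int|\zeta|^2d\lambda_\varepsilon\Big).
$$
Since $W\ge0$, and $W\ge c|\zeta|^2$ for large $|\zeta|$, it follows that $D_\varepsilon\to0$ and $\int W\,d\lambda_\varepsilon\to0$. In particular, the measures $\lambda_\varepsilon$ are tight and have uniformly integrable second moments.

Let $\lambda$ be the weak limit along a sequence $\varepsilon\searrow0$. Then $\hat\lambda_\varepsilon-\widehat{\lambda^r}\to\hat\lambda-\hat\lambda_0$ locally uniformly. For $0\le F\in C_c(\mathbb R^{1+d}\setminus\{0\})$, Lemma 3.2 and $D_\varepsilon\to0$ give $\int F|\hat\lambda-\hat\lambda_0|^2d\Lambda_0=0$. If $d\ge5$, this means $\lambda=\lambda_0$. If $d\le4$, it means that $\lambda$ has the time marginal $\rho$. As $\lambda$ is carried by $\{W=0\}\subset\{\eta=bs\}$, again $\lambda=\lambda_0$.

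*Step 4: The scales.* The equality in (3.6) can be rewritten as
$$
F_\varepsilon=D_\varepsilon+\int(U_r+V_\varepsilon)\,d\lambda_\varepsilon+\int U_r\,d(\lambda_\varepsilon-\lambda^r)=\ell_r+o(1).
$$
Let $d\ge2$. Then $M=o(r^2\ell_r)$ by (3.2) and (3.7). Thus $|h(0)|\le C\sqrt{\varepsilon M}=o(\varepsilon+r^2\ell_r)$, and so $\varepsilon\sim r^2\ell_r$. Together with (3.2), (3.7) and Step 1, this gives the entries for $r$ and $M$ in the table.

By (2.3),
$$
\|w\|_{\mathcal H}^2=M\Big(\varepsilon-r^2\int V\,d\lambda_0+o(r^2)\Big).
$$
For $d\le2$, we have $r^2=o(\varepsilon)$. For $d=3,4$, we have $\int V\,d\lambda_0=a/(2(2\beta+3))$. For $d\ge5$, the function $I$ is homogeneous of degree $2-d/2$, so minimality in (3.1) gives $\operatorname{tr}(B\Sigma)=a(d-4)$. Hence
$$
\int V\,d\lambda_0=\frac{a+\operatorname{tr}(B\Sigma)}{2(d+1)}=\frac{a(d-3)}{2(d+1)}.
$$
In every case, $\|w\|^2_{\mathcal H}\sim2\theta_d\varepsilon M$, and (2.2) gives the expansion of $J$.

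Finally, let $d\ge2$, so that $M=o(\|w\|_{\mathcal H})$. For the dense set of $\varphi\in\mathcal H$ that are continuous near $0$, we have $(w,\varphi)_{\mathcal H}=O(M)$. Therefore $w/\|w\|_{\mathcal H}\rightharpoonup0$ in $\mathcal H$. The compact embedding into $L^2(Q)$ yields $\|w\|_{L^2(Q)}=o(\|w\|_{\mathcal H})$, which proves the last claim. ∎

In low dimensions, the convergence is stronger.

**Theorem 3.5** (Contact set and contact force). *Let Assumption 2.1 hold with $d\le3$, and let $\varepsilon\searrow0$.*

(i) *The function $S$ is continuous in $O_1$, and $r^{-2}S(r\,\cdot)\to W$ locally uniformly. The rescaled contact sets $r^{-1}\{z\in O_1:S(z)=0\}$ converge in the Hausdorff distance to $\{(s,bs):|s|\le1\}$.*

(ii) *For small $\varepsilon$, the time marginal of $\mu$ has a density $m\in L^2(\mathbb R)$, and $rM^{-1}m(r\,\cdot)\to\rho$ in $L^2(\mathbb R)$.*

*Proof.* After rescaling, the second bound in (2.7) reads
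$$
\int|k|^2|\hat\lambda_\varepsilon|^2d\Lambda_r\le C.\tag{3.8}
$$
For $R\ge1$, (3.3) gives $\int_{|\omega|\ge R}\omega^{-2}d\Lambda_r\le CR^{-3/2}$. By the Cauchy–Schwarz inequality,
$$
\int_{|\omega|\ge R}|\hat\lambda_\varepsilon|\,d\Lambda_r\le CR^{-3/4}.\tag{3.9}
$$
Since $\Lambda_r(\{|\omega|\le R\})<\infty$, the function $U_\varepsilon(\zeta):=\int e^{ik\cdot\zeta}\hat\lambda_\varepsilon\,d\Lambda_r$ is well defined and continuous. Hence $S$ is continuous in $O_1$, and $r^{-2}S(r\,\cdot)=U_\varepsilon+V_\varepsilon-F_\varepsilon$.

Consider the contribution of $\{|\omega|\le R\}$ to $U_\varepsilon-U_\varepsilon(0)$, written in the form (3.3). Use
$$
|e^{ik\cdot\zeta}-e^{ik\cdot\zeta'}|\le\min\{2,|k||\zeta-\zeta'|\}
$$
and the majorants in the proof of Lemma 3.2. They show that these contributions are equicontinuous and of uniformly linear growth. By dominated convergence, they converge pointwise to the corresponding part of
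$$
\int(e^{i\omega s}-1)\hat\rho(\omega)\,d\Lambda_0=U(\zeta)-U(0).
$$
This integral converges absolutely, since $|\hat\rho(\omega)|\le C|\omega|^{-1-d/4}$. With (3.9) and (3.5), we conclude that
$$
r^{-2}S(r\zeta)=W(\zeta)+c_\varepsilon+o(1)(1+|\zeta|^2)\quad\text{uniformly on }\mathcal B_\varepsilon,
$$
with constants $c_\varepsilon$.

The left-hand side vanishes on $\operatorname{supp}\lambda_\varepsilon$ by Proposition 2.4(i). Integration against $\lambda_\varepsilon$ therefore gives $c_\varepsilon\to0$. All rescaled contact points lie in $\mathcal B_\varepsilon$, so they satisfy $W(\zeta)\le o(1)(1+|\zeta|^2)$. They thus approach the segment $\{W=0\}$ uniformly. Conversely, every point of the segment is approached by $\operatorname{supp}\lambda_\varepsilon$, because $\lambda_\varepsilon\to\lambda_0$. This proves (i).

For (ii), take an even $\vartheta\in C_c^\infty(\mathbb R^d)$ that equals one near $0$, and fix $\delta\in(0,1)$. By (i), the supports of $\lambda_\varepsilon$ are uniformly bounded. Hence $\vartheta(\sqrt r\eta/\delta)=1$ on $\operatorname{supp}\lambda_\varepsilon$ for small $\varepsilon$, and
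$$
\hat\lambda_\varepsilon(\omega,0)=(2\pi)^{-d}\int\delta^d\hat\vartheta(\delta\xi)\,\hat\lambda_\varepsilon(\omega,\sqrt r\xi)\,d\xi.
$$
For $|\omega|\ge\delta^{-2}$, the Cauchy–Schwarz inequality gives
$$
|\hat\lambda_\varepsilon(\omega,0)|^2\le C\delta^d\omega^2\int\frac{|\hat\lambda_\varepsilon(\omega,\sqrt r\xi)|^2}{q_0+r^2/\nu}\,d\xi.
$$
By (3.3) and (3.8), we obtain $\int_{|\omega|\ge\delta^{-2}}|\hat\lambda_\varepsilon(\omega,0)|^2d\omega\le C\delta^d$, with $C$ independent of $\delta$. Since $\hat\lambda_\varepsilon(\cdot,0)\to\hat\rho$ locally uniformly, Plancherel's theorem yields (ii). ∎

**Example 3.6** (The semicircle law). Let $d=2$. In the sense of Theorem 3.5(ii), the total contact force at time $t$ is
$$
m(t)\approx8\nu a\sqrt{\big(r^2-(t-t_0)^2\big)_+},\qquad r^2\sim\frac{4\varepsilon}{a|\ln\varepsilon|},
$$
where $t_0$ is the time of the touch point. Furthermore,
$$
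J(\bar y_\varepsilon,\bar u_\varepsilon)-J(\bar y_0,\bar u_0)\sim\frac{8\pi\nu\varepsilon^2}{|\ln\varepsilon|},\qquad\|\bar u_\varepsilon-\bar u_0\|_{L^2(Q)}\sim\frac{4\sqrt\pi\,\varepsilon}{\sqrt{|\ln\varepsilon|}}.
$$
The last constant depends on none of the data.

The unconstrained state violates the raised bound for a time span asymptotic to $2\sqrt{2\varepsilon/a}$. For $d\le2$, the span of actual contact is a vanishing fraction of this. For $d=3$, the fraction tends to $1/\sqrt2$.

## 4. Application to regularity and finite element error estimates

For $2\le d\le4$, the limit $\lambda_0$ lies on a line, and the next proof shows that no nonzero multiplier can do so. The multiplier must therefore spread transversally on a finer scale. We now measure the effect of this on the control.

**Lemma 4.1** (Lower bound for the spatial energy). *Let $d\ge2$. Then $\int|\xi|^2E\,dk\ge cM$ for small $\varepsilon$.*

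*Proof.* Put $\Phi(z):=\int[z-z']^{-d}d\mu(z')$. For $[z]\le1/2$, we have
$$
[z]^{-d}\le C\int_0^1\tau^{-d-1}\exp(-t^2/\tau^4-|x|^2/\tau^2)\,d\tau.
$$
The Fourier transform of the right-hand side is at most $Cq^{-1/2}$. By (2.7) and the Cauchy–Schwarz inequality,
$$
\int\Phi\,d\mu\le C\int(1+|\omega|+|\xi|^2)E\,dk\le C\int|\xi|^2E\,dk+C\sqrt\varepsilon M<\infty.\tag{4.1}
$$
It thus suffices to show that $\Phi\ge c$ holds $\mu$-a.e.

Let $0\le\theta\in C_c^\infty(O_1)$. The function $x'\mapsto\langle\mu,\theta S(\cdot+(0,x'))\rangle$ is nonnegative near $0$ and vanishes at $0$. It is differentiable, because $\gamma_\varepsilon$ is $C^2$ and, by (2.7), the components of $\chi\,\nabla\Psi*\mu$ lie in $\mathcal H$. Therefore
$$
\nu^{-1}\langle\mu,\theta\,\nabla\Psi*\mu\rangle+\int\theta\,\nabla\gamma_\varepsilon\,d\mu=0.
$$
Mollify $\nabla\Psi$ with a parabolically scaled mollifier. By Lemma A.1, the mollified kernels are bounded by $C[z]^{1-d}$ near $0$. So (4.1) and dominated convergence identify the first pairing with a double integral. As $\theta$ is arbitrary,
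$$
\nabla\gamma_\varepsilon(z)=-\nu^{-1}\int\nabla\Psi(z-z')\,d\mu(z')\qquad\text{for }\mu\text{-a.e. }z.\tag{4.2}
$$

Let $A$ be the set of $z\in\operatorname{supp}\mu$ at which (4.2) holds and $\Phi(z)\le\delta$. On the ball in Proposition 2.4(i), the space-time Hessian of $\gamma_\varepsilon$ tends uniformly to that of $V$. For $z,z'\in A$, estimate (A.1) thus yields
$$
c|x-x'|-C|t-t'|\le|\nabla\gamma_\varepsilon(z)-\nabla\gamma_\varepsilon(z')|\le C\delta\,[z-z'].
$$
Choose $\delta$ small, independently of $\varepsilon$. Then $[z-z']^2\le C|t-t'|$ on $A$. Since $d\ge2$, (4.1) shows that the time marginal $\tilde m$ of $\mu|_A$ satisfies $\iint|t-t'|^{-1}d\tilde m\,d\tilde m<\infty$.

On the other hand, a partition into intervals of length $2^{-j}$ gives
$$
(\tilde m\otimes\tilde m)(\{|t-t'|\le2^{-j}\})\ge c\,2^{-j}\mu(A)^2\qquad\forall j\ge0.
$$
Multiply by $2^j$ and sum over $j$. This forces $\mu(A)=0$. ∎

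**Theorem 4.2** (Size of the control in Sobolev norms). *Let Assumption 2.1 hold with $d\ge2$. For small $\varepsilon$,*
$$
cM\le\|\nabla(\bar u_\varepsilon-\bar u_0)\|_{L^2(Q)}^2\le CM.
$$
*If $d=2$ and $0<\sigma<1$, there is a $c_\sigma>0$ such that, for small $\varepsilon$,*
$$
\|\bar u_\varepsilon\|_{L^2(0,T;H^{1+\sigma}(\Omega))}\ge\exp\Big(c_\sigma\sqrt{|\ln\varepsilon|/\varepsilon}\Big),\tag{4.3}
$$
*where the norm is allowed to be infinite.*

*Proof.* We have $\bar u_\varepsilon-\bar u_0=P(\chi w)+P((1-\chi)w)$ and $P(\chi w)=\nu^{-1}P\Psi*\mu+Ph$. The terms $P((1-\chi)w)$ and $Ph$ are controlled by (2.4). The Fourier transform of $P\Psi*\mu$ has squared modulus $(q_0/q)E$, and $c\le q_0/q\le1$ for $|\xi|\ge1$. The first claim follows from (2.7) and Lemma 4.1.

Let $d=2$. For fixed $\xi$, the function $\hat\mu(\cdot,\xi)$ is the Fourier transform of a complex measure on $\mathbb R$ that is dominated by $m\,dt$. By Theorem 3.5(ii) and (3.2),
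$$
\int|\hat\mu(\omega,\xi)|^2d\omega\le2\pi\|m\|_{L^2}^2\le CM^2/r\le CMr.
$$
Hence, for $R\ge1$,
$$
\int_{|\xi|\le R}|\xi|^2E\,dk\le C\varepsilon M+CMr\int_{1\le|\xi|\le R}\frac{d\xi}{|\xi|^2}\le CM(\varepsilon+r\ln R).
$$
Take $R=\exp(c_1/r)$ with $c_1$ small. Lemma 4.1 gives $\int_{|\xi|\ge R}|\xi|^2E\,dk\ge cM$, and so
$$
\|P(\chi w)\|_{L^2(\mathbb R;H^{1+\sigma}(\mathbb R^2))}\ge cR^\sigma\sqrt M-C\varepsilon.
$$
The function $P(\chi w)$ is supported in $O_4$. It differs from $\bar u_\varepsilon$ by $\bar u_0+P((1-\chi)w)$, which is bounded in $L^2(0,T;H^2(\Omega))$. The asymptotics of $r$ and $M$ now give (4.3). ∎

Theorem 4.8 of [6] gives first order in the spatial mesh size, up to logarithms. In the plane, no higher order can hold with a constant that stays bounded near a touch point.

**Corollary 4.3** (Higher-order error estimates). *Let Assumption 2.1 hold on a convex polygon $\Omega\subset\mathbb R^2$. Let $X_l$, $l\ge0$, be the spaces of continuous, piecewise affine functions on the successive uniform refinements of a fixed triangulation. Suppose that, for some fixed $\sigma>0$,*
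$$
\inf_{v\in L^2(0,T;X_l)}\|\bar u_\varepsilon-v\|_{L^2(Q)}\le C_\varepsilon2^{-l(1+\sigma)}\qquad\forall l.
$$
*Then $C_\varepsilon\ge\exp(c\sqrt{|\ln\varepsilon|/\varepsilon})$ for small $\varepsilon$.*

*Proof.* Fix $0<\sigma'<\min\{\sigma,1/2\}$, and let $v_l$ be the best approximations. Apply the inverse inequality $\|v\|_{H^{1+\sigma'}(\Omega)}\le C2^{l(1+\sigma')}\|v\|_{L^2(\Omega)}$ on $X_l$ to the series $\bar u_\varepsilon=v_0+\sum_{l\ge1}(v_l-v_{l-1})$. This gives $\|\bar u_\varepsilon\|_{L^2(0,T;H^{1+\sigma'}(\Omega))}\le C(1+C_\varepsilon)$. Now use (4.3). ∎

**Remark 4.4** (Scope). Our results are asymptotic in $\varepsilon$. We do not prove that, for fixed $\varepsilon$, the contact times form a single interval, as they do in [1], or that $m$ has the exponent $d/4$ at its endpoints. For $d\ge4$, we prove the convergence of the multiplier but not that of the contact set.

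## Appendix A. Two computations with kernels

**Lemma A.1** (The fundamental solution). *The function $\Psi$ is bounded below. If $d\ge2$, then $|\nabla\Psi(z)|\le C[z]^{1-d}$, and, for $0<[z],[z']\le1/2$,*
$$
|\nabla\Psi(z)-\nabla\Psi(z')|\le C[z-z']\big([z]^{-d}+[z']^{-d}\big).\tag{A.1}
$$

Two-point inequalities of this type are familiar from [12].

*Proof.* Put $p=|\xi|^2>0$. By a classical Laplace transform [13, 29.3.92], the spatial Fourier transform of $\Psi(t,\cdot)$ is
$$
\frac{e^{-|t|\sqrt{p^2+1/\nu}}}{2\sqrt{p^2+1/\nu}}=\frac12\int_{|t|}^\infty J_0\Big(\sqrt{(s^2-t^2)/\nu}\Big)e^{-sp}\,ds,
$$
where $J_0$ is the Bessel function. For $|t|\ge\sqrt\nu$, the left-hand side is at most $Ce^{-\sqrt\nu p}$, so $\Psi$ is bounded there.

For $|t|<\sqrt\nu$, split the integral at $s=\sqrt\nu$. The first part is the transform of a nonnegative function, since $J_0>0$ on $[0,1]$. The second part is bounded by $\sqrt\nu$, being the difference of two bounded terms, and also by $e^{-\sqrt\nu p}/p$. It is therefore the transform of a uniformly bounded function. This proves the lower bound.

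Let $d\ge2$, and let $G$ be the Gauss kernel. Then
$$
\nabla\Psi(t,x)=\frac12\int_{|t|}^\infty J_0\Big(\sqrt{(s^2-t^2)/\nu}\Big)\nabla G(s,x)\,ds.
$$
We have $|\nabla^jG(s,x)|\le C(s+|x|^2)^{-(d+j)/2}$. The Bessel factor is bounded by $1$, and its $t$-derivative by $|t|/(2\nu)$. Hence
$$
|\nabla\Psi|\le C[z]^{1-d},\qquad|\nabla^2\Psi|\le C[z]^{-d},\qquad|\partial_t\nabla\Psi|\le C[z]^{-d-1},
$$
where the last bound holds for $[z]\le1$. If $[z-z']\le[z]/2$, the mean value theorem gives (A.1). Otherwise, $[z],[z']\le3[z-z']$, and the first bound gives (A.1). ∎

**Lemma A.2** (Biharmonic potential of an ellipsoidal shell). *Let $d\ge5$, and let $\Sigma\ge0$ satisfy $I(\Sigma)<\infty$. Let $\varsigma$ be the image under $\Sigma^{1/2}$ of the uniform probability measure on $\mathbb S^{d-1}$. Then $\hat\varsigma/|\xi|^4$ is the Fourier transform of*
$$
x\mapsto\frac1{8|\mathbb S^{d-1}|}\int_0^\infty\frac{\tau\,\big(1-(\Sigma+\tau)^{-1}x\cdot x\big)_+}{\sqrt{\det(\Sigma+\tau)}}\,d\tau.
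$$

*Proof.* Let $j(\kappa):={}_0F_1(;d/2;-\kappa/4)$ and $\kappa:=\Sigma\xi\cdot\xi$, so that $\hat\varsigma(\xi)=j(\kappa)$. The Fourier transform of $(1-|x|^2)_+$ is
$$
\frac{2|\mathbb S^{d-1}|}{d(d+2)}\,{}_0F_1\big(;d/2+2;-|\xi|^2/4\big)=8|\mathbb S^{d-1}|\,j''(|\xi|^2).
$$
By a linear change of variables, the function in the statement, with the integral truncated at $R$, has the transform
$$
\int_0^R\tau j''(\kappa+\tau|\xi|^2)\,d\tau=\frac{j(\kappa)-j(\kappa+R|\xi|^2)+R|\xi|^2j'(\kappa+R|\xi|^2)}{|\xi|^4}.
$$
The functions $j(\kappa)$ and $\kappa j'(\kappa)$ are bounded on $[0,\infty)$ and tend to zero at infinity. Since $|\xi|^{-4}$ is locally integrable, dominated convergence allows us to let $R\to\infty$ on both sides in the sense of tempered distributions. ∎
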